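# Beating Tuned SGD Requires Compressible Data: The Limits of Variance Reduction in Large One-Pass Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced optimizers such as MARS aim to learn more from each sample while storing only a few vectors. We determine when this is possible in one-pass least squares with $d$ parameters, a Gaussian teacher, Gaussian label noise, $\Theta(d)$ samples and batch size $o(d)$. The features may follow any bounded distribution with a well-conditioned second-moment matrix. The baseline is SGD with the best step sizes and preconditioners for that distribution. If any optimizer with $md$ bits of state beats this baseline by a constant, then a single feature vector can be described, with constant correlation, in $O(m\log d)$ bits. Conversely, an $m$-bit description yields an optimizer that beats the baseline with $O(d(m+\log d))$ bits. This locates the memory needed to beat SGD, up to logarithmic factors, for every such distribution. For fixed-order interaction features of $T$ random binary tokens we remove the logarithm. There, plain SGD has the optimal limiting loss among all optimizers whose state is a vanishing fraction of the raw training inputs.

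## 1 Introduction

Optimizers for large models are compared by the number of tokens they need to reach a given loss. Adam (Kingma and Ba, 2015) and Shampoo (Gupta et al., 2018) try to lower this number by preconditioning. MARS (Yuan et al., 2025) adds a scaled version of the STORM gradient correction (Cutkosky and Orabona, 2019). On GPT-2 large, it is reported to reach in 28 billion tokens a loss for which AdamW needs 50 billion. Earlier attempts to use variance reduction in deep learning had little success (Defazio and Bottou, 2019).

Worst-case oracle complexity (Arjevani et al., 2023) cannot settle such comparisons, which concern constant factors on a given data distribution. The competing methods do share one restriction: they carry a few numbers per parameter from one batch to the next. Lower bounds under memory restrictions are known for regression with Gaussian features (Sharan et al., 2019; OpenAI, 2026a,b). They do not identify the optimal constant, and they do not say which property of the data is responsible. This leaves the following question:

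<p align="center"><i>For which data can an optimizer with a small state use its samples better than well-tuned SGD?</i></p>

We answer it for one-pass least squares, under Assumption 2.1 and with batch size $o(d)$. The answer is a rate–distortion property of a single sample. Our contributions are as follows.

- **A gain forces compressibility.** Any optimizer with $m$ bits per parameter that beats tuned SGD by a constant yields a codebook of rate $O(m\log d)$ that correlates with the features (Theorem 4.1). We assume no independence, symmetry or concentration of the coordinates, and nothing about the form of the update.
- **Compressibility gives a gain.** A codebook of rate $m$ yields a preconditioned method that beats tuned SGD with $O(m+\log d)$ bits per parameter (Theorem 4.2).
- **A sharp threshold for token features.** For order-$\ell$ interactions of $T$ uniform binary tokens, the threshold is $\Theta(dT)=\Theta(d^{1+1/\ell})$ bits. Below it we give the exact optimal limiting loss, which plain SGD attains (Theorem 4.4). In particular, no variant of MARS with $o(T)$ bits per stored entry improves on SGD there.

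**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Mutual information $I$, differential entropy $h$ and relative entropy $\mathrm{KL}$ are in nats. Constants $c,C>0$, including those in $O(\cdot)$, depend only on $K,\sigma,\alpha$ below and may change between lines. We assume $d\ge C$.

## 2 Preliminaries

A sample is $\xi=(a,y)$, with loss $f(x,\xi)=\frac12(\langle a,x\rangle-y)^2$.

**Assumption 2.1.** Fix $K\ge1$ and $\sigma,\alpha>0$. There are $n=\lfloor\alpha d\rfloor$ samples. The features $a_t\in\mathbb R^d$ are i.i.d. from a distribution $\mathcal D$ with
$$\|a\|\le1,\qquad \tfrac1{Kd}I\preceq\Sigma:=\mathbb E\,aa^\top\preceq\tfrac Kd I .$$
The labels are $y_t=\langle a_t,\theta\rangle+\sigma\zeta_t$, where $\theta\sim N(0,I)$, the noises $\zeta_t\sim N(0,1)$ and the features are independent.

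The excess test loss of an output $x$ is $\mathcal L=\mathbb E\,(x-\theta)^\top\Sigma(x-\theta)$. At $x=0$ it lies in $[1/K,1]$.

**Definition 2.2.** An *$(S,B)$-optimizer* reads the samples once, in batches of size $B$ (the last may be shorter). It keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state and the current batch, and the output is a function of the last state. These functions may depend on time, on $\mathcal D$ and $\sigma$, and on an independent random seed.

Computation within a step is free, so a batch may be evaluated at any number of points. For example, MARS iterates
$$\mathbf c_t=\nabla f(x_t,\xi_t)+\gamma_t\tfrac{\beta_1}{1-\beta_1}\big(\nabla f(x_t,\xi_t)-\nabla f(x_{t-1},\xi_t)\big),$$
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathrm{Clip}(\mathbf c_t),\qquad x_{t+1}=x_t-\eta_tH_t^{-1}\mathbf m_t .$$
Its AdamW, Lion and Shampoo instances, exact or approximate, store $O(d)$ numbers. At finite precision they all fall under Definition 2.2.

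**Definition 2.3.** The *compressibility* of $\mathcal D$ at rate $m$ is
$$\rho(m)=\max_{\mathcal Z}\ \mathbb E\max_{z\in\mathcal Z}\langle a,z\rangle^2,$$
where $\mathcal Z$ ranges over codebooks of at most $2^m$ unit vectors.

Thus $\rho(0)\le K/d$, and $\rho(m)$ is of constant order when $m$ bits capture a constant fraction of a feature vector's energy.

## 3 Method

In this section we introduce one algorithm that provides both the baseline and the method that beats it.

### 3.1 Codebook Preconditioning

For $0\preceq V\preceq I$, define the Kalman gain and covariance update
$$g_a(V)=\frac{Va}{\sigma^2+a^\top Va},\qquad \Phi_a(V)=V-\frac{Vaa^\top V}{\sigma^2+a^\top Va}.$$
Given a codebook $\mathcal Z$, let $z(a)$ be a codeword maximizing $\langle a,z\rangle^2$.

> **Algorithm 1** (Codebook-preconditioned SGD)
> 1. **Input:** a codebook $\mathcal Z$. Set $x_0=0$ and $V_0=I$.
> 2. **For** $t=1,\dots,n$:
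> 3. $\quad x_t=x_{t-1}-\dfrac{V_{t-1}\nabla f(x_{t-1},\xi_t)}{\sigma^2+a_t^\top V_{t-1}a_t}$.
> 4. $\quad$Store $z_t=z(a_t)$, and let $V_t=\mathbb E_{a\sim\mathcal D}[\Phi_a(V_{t-1})\mid z(a)=z_t]$.

The state consists of $x_t$ and the stored codewords, from which $V_t$ can be recomputed.

**Lemma 3.1.** Algorithm 1 satisfies $\mathbb E[(x_t-\theta)(x_t-\theta)^\top\mid z_1,\dots,z_t]=V_t$. With a one-word codebook, it has the least loss among all recursions $x_t=x_{t-1}+g_t(a_t)(y_t-\langle a_t,x_{t-1}\rangle)$ with $x_0=0$ and fixed functions $g_t$.

### 3.2 Instantiations

**Tuned SGD.** With a one-word codebook, $V_t$ is a deterministic sequence $\bar V_t$:
$$\bar V_{t+1}=\bar V_t-\bar V_tG(\bar V_t)\bar V_t,\qquad G(V):=\mathbb E\frac{aa^\top}{\sigma^2+a^\top Va}.\tag{1}$$
We call this method *tuned SGD*. Its loss is $\mathcal L_{\rm SGD}=\operatorname{Tr}(\Sigma\bar V_n)$.

**Whitened and normalized features.** If $\|a\|=1$ and $\Sigma=I/d$, then $\bar V_t=r_tI$ with $r_{t+1}=r_t-r_t^2/(d(\sigma^2+r_t))$. Tuned SGD is then plain SGD with learning rates $r_t/(\sigma^2+r_t)$. The recursion is an Euler scheme, so $\mathcal L_{\rm SGD}\to r(\alpha)$, where $r=r(\alpha)\in(0,1)$ solves
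$$\alpha=\sigma^2(1/r-1)+\log(1/r).\tag{2}$$

**One-hot features.** If $a$ is a uniformly random basis vector, then $\rho(\log_2d)=1$. With the basis as codebook, the $j$-th visit to a coordinate uses learning rate $1/(\sigma^2+j)$. This is a diagonal adaptive method.

**Connection with MARS.** Algorithm 1 has the form of MARS with $\beta_1=0$, no clipping, $H_t=V_{t-1}^{-1}$ and a sample-dependent step size. In least squares, the MARS correction is proportional to $a_ta_t^\top(x_t-x_{t-1})$, so it uses the Hessian of the *fresh* sample. Algorithm 1 retains information on the Hessians of *past* samples.

## 4 Theoretical Analysis

All results in this section are under Assumption 2.1.

**Theorem 4.1 (A gain forces compressibility).** There is an absolute constant $p$ with the following property. Let $0<\varepsilon\le c$, $m\ge1$ and $B\le c\varepsilon^4d$. If some $(S,B)$-optimizer with $S\le md$ has $\mathcal L\le\mathcal L_{\rm SGD}-\varepsilon$, then
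$$\rho\big(\varepsilon^{-p}\,m\log d\big)\ge\varepsilon^{p}.$$

**Theorem 4.2 (Compressibility gives a gain).** For every $m\ge0$, Algorithm 1 with an optimal codebook and rounded iterates is an $(S,1)$-optimizer with $S\le Cd(m+\log d)$ and
$$\mathcal L\le\mathcal L_{\rm SGD}-c\,\rho(m)^2+C/d .$$

Applying the two theorems with a fixed $\varepsilon$ gives a characterization.

**Corollary 4.3.** For any sequence of distributions $\mathcal D_d$ and rates $m_d\ge1$, the following are equivalent.

1. For some constant $q$, there are optimizers with $S\le d\,m_d\log^qd$ and $B=o(d)$ such that $\limsup_d(\mathcal L_{\rm SGD}-\mathcal L)>0$.
2. For some constant $q$, $\limsup_d\rho(m_d\log^qd)>0$.

For token features, the threshold can be located without logarithmic factors.

**Theorem 4.4 (Token features).** Fix $\ell\ge1$. Let $u$ be uniform on $\{\pm1\}^T$, let $d=\binom T\ell$, and let $a=d^{-1/2}(\prod_{i\in J}u_i)_{|J|=\ell}$. As $T\to\infty$:

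1. Every sequence of optimizers with $S=o(dT)$ and $B=o(d)$ has $\liminf\mathcal L\ge r(\alpha)$.
2. Plain SGD with $O(d\log d)$ bits has $\mathcal L\to r(\alpha)$.
3. Some optimizers with $S=O(dT)$ and $B=1$ have $\limsup\mathcal L<r(\alpha)$.

The raw training inputs occupy $nT=\Theta(dT)$ bits. Beating SGD on these features therefore takes a state of the same order as the data.

**Remark 4.5 (Frozen networks).** Let $a=\phi(u)$ satisfy Assumption 2.1, where $u\sim N(0,I_T)$ and $\phi$ is any $O(T^{-1/2})$-Lipschitz map. Gaussian concentration and a union bound over codewords give $\rho(m)=O((m+1)/T+1/d)$. If $T/\log d\to\infty$, Theorem 4.1 shows that tuned SGD is asymptotically optimal among optimizers with $S=o(dT/\log d)$ and $B=o(d)$.

**Remark 4.6 (Scope).** Tuned SGD knows $\mathcal D$. The theorems therefore allow momentum or variance reduction to help by compensating for an unknown or poor preconditioner, as in Jain et al. (2018). Algorithm 1 is economical in state, and we make no claim about its running time. The proof gives $p=137$, which we have not optimized, so Theorem 4.1 should be read asymptotically.

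**Why a small state does not help.** We reveal a Gaussian approximation of the posterior to the optimizer and show that its state adds almost nothing. To do so, we draw several copies of a data block that are conditionally independent given the teacher and everything revealed. An entropy inequality reduces the claim to a log-determinant of the sum of their Hessians. Two cases are possible.

- No short message predicts an empirical Hessian. Then the copies behave as if they were independent, and the log-determinant terms cancel.
- Some short message does. Averaging it over datasets that share one sample then recovers that sample in part, which produces a codebook.

## 5 Conclusion

In large one-pass least squares with a Gaussian teacher, the state needed per parameter to beat tuned SGD equals, up to logarithmic factors, the rate needed to describe one sample. Below that rate, variance reduction and every other update rule give no asymptotic gain. Above it, a data-dependent preconditioner does. We do not treat cross-entropy losses, feature learning or multiple passes. It also remains open whether the logarithm in Theorem 4.1 is necessary.

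# Appendix

## A Related Work

**Memory–sample tradeoffs.** Raz (2016) and Garg et al. (2018) proved strong tradeoffs for discrete learning problems. Brown et al. (2022) gave natural tasks that require memory comparable to the dataset. For almost noiseless Gaussian regression, Sharan et al. (2019) showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples for very small error $\epsilon$.

The strongest bounds of this kind that we know are those of OpenAI (2026a,b). They give $\Omega(d\log(1/\epsilon))$ samples for noiseless Gaussian regression, with explicit constant $2^{-16}$ in the first paper. They are uniform in $\epsilon$, which ours are not. Our results give the exact limiting loss, cover non-Gaussian data, and come with a converse for every distribution in Assumption 2.1. Conditionally independent replicas appear in OpenAI (2026b). Here we replicate the data block and use no rotation invariance.

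**Optimal online learning.** Optimal gains within restricted families of updates go back to Kinouchi and Caticha (1992) and Opper (1998). Manoel et al. (2017) analyze the best procedure that retains only coordinatewise marginals. Averaged recursions like (1), and the curve (2), appear as approximations to Gaussian process learning curves in Sollich and Halees (2002). Identity (3) below is standard in Kalman filtering (see Sinopoli et al., 2004). We claim no novelty for these formulas.

**Tools.** Resolvent comparison is classical in random matrix theory, where dependent coordinates are usually handled by assuming that quadratic forms concentrate (Bai and Zhou, 2008). Lemma B.1 uses an information bound instead. Lemma B.3 is in the spirit of tracing attacks (Dwork et al., 2015) and ends with rejection sampling as in Harsha et al. (2010). Lemma B.4 uses the change of measure of Xu and Raginsky (2017).

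## B Proof of Theorems

We use the following standard facts.

- **(F1)** If $X_1,\dots,X_k$ are independent, then $\sum_jI(X_j;Z)\le I(X_1,\dots,X_k;Z)$. If they are conditionally independent given $Z$, the reverse inequality holds.
- **(F2)** (Talagrand, 1996.) If $0\prec V\preceq I$, any law $\pi$ can be coupled with $N(\mu,V)$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|N(\mu,V))$.
- **(F3)** (Tropp, 2012, Theorem 1.3.) The average of $L$ independent centered symmetric $d\times d$ matrices of norm at most $2$ has norm above $\tau$ with probability at most $2de^{-L\tau^2/32}$.

Completing the square gives, for every vector $g$,
$$(I-ga^\top)V(I-ga^\top)^\top+\sigma^2gg^\top=\Phi_a(V)+(\sigma^2+a^\top Va)(g-g_a(V))(g-g_a(V))^\top.\tag{3}$$
Also $\|G(V)\|\le C/d$ and $\|G(V)-G(V')\|\le C\|V-V'\|/d$. By (1), for $t\le(\alpha+1)d$,
$$cI\preceq\bar V_t\preceq I,\qquad\|\bar V_{t+1}-\bar V_t\|\le C/d,\qquad\|\bar V_{t+1}^{-1}-\bar V_t^{-1}-G(\bar V_t)\|\le C/d^2.\tag{4}$$

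The central quantity measures how well $s$ nats predict an empirical Hessian. For i.i.d. $a_1,\dots,a_d\sim\mathcal D$, let
$$Y_w=\sum_{j=1}^d\Big(w(a_j)a_ja_j^\top-\mathbb E[w(a)aa^\top]\Big),\qquad\Psi(s)=\sup_{w,Z}\frac1d\,\mathbb E\big\|\mathbb E[Y_w\mid Z]\big\|_F^2 .$$
The supremum is over measurable $w:\mathbb R^d\to[0,1]$ and random elements $Z$ with $I(a_1,\dots,a_d;Z)\le s$. The following four lemmas are proved in Appendix C.

**Lemma B.1.** Let $b=\delta d$ be a positive integer with $\delta\le c$, and let $t\le n$. Put $V'=\bar V_{t+b}$ and $\Gamma=\bar V_{t+b}^{-1}-\bar V_t^{-1}$. Let $A\in\mathbb R^{b\times d}$ have i.i.d. rows from $\mathcal D$. Suppose that $\Psi(s)\le\delta^4$ and $I(A;U)\le s-2d/\delta^2$. Let $A_1,\dots,A_k$ be conditionally i.i.d. copies of $A$ given $U$, where $k=\lfloor c_0/\delta\rfloor$ for a small constant $c_0$. Define
$$P_i=V'^{-1}+\sum_{l\le i}\big(\sigma^{-2}A_l^\top A_l-\Gamma\big).$$
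Then $P_i\succeq I/2$, and there is a number $\psi$ such that, for $1\le i\le k$,
$$\big|\mathbb E\log\det P_i-\mathbb E\log\det P_{i-1}-\psi\big|\le C\delta^{3/2}d .$$

**Lemma B.2.** Let $b=\delta d$ be a positive multiple of $B$ with $\delta\le c$. If $\Psi(S+3d/\delta^2)\le\delta^4$, then every $(S,B)$-optimizer has $\mathcal L\ge\mathcal L_{\rm SGD}-C\delta^{1/4}$.

**Lemma B.3.** If $\Psi(s)>\eta$ with $0<\eta\le1$, then $\rho\big(C\eta^{-8}(1+s/d)\log d\big)\ge c\eta^5$.

**Lemma B.4.** Let $q=\langle a,a'\rangle^2$ for independent $a,a'\sim\mathcal D$. For all $\lambda>0$,
$$\Psi(s)\le\frac{s}{\lambda d}+\lambda d\,\mathbb E[q^2e^{\lambda q}].$$

### B.1 Proof of Theorem 4.1

Choose a multiple $b$ of $B$ with $\delta=b/d\in[c_1\varepsilon^4,2c_1\varepsilon^4]$. Take $c_1$ so small that the error $C\delta^{1/4}$ in Lemma B.2 is below $\varepsilon$. The conclusion of that lemma fails, so $\Psi(s)>\delta^4$ for $s=md+3d/\delta^2$.

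Apply Lemma B.3 with $\eta=\delta^4\ge c\varepsilon^{16}$ and $1+s/d\le Cm\varepsilon^{-8}$. It gives $\rho(C\varepsilon^{-136}m\log d)\ge c\varepsilon^{80}$. Since $\varepsilon\le c$, the theorem follows with $p=137$. ∎

### B.2 Proof of Theorem 4.2

We first work in exact arithmetic. Write $E_t=V_t-\bar V_t$ and $u_t=\mathbb E\|E_t\|_F^2$.

**The preconditioner fluctuates.** Fix $t$ and abbreviate $V=V_t$, $\bar V=\bar V_t$. For a fresh $a$, let $w=(\sigma^2+a^\top Va)^{-1}$, $\bar w=(\sigma^2+a^\top\bar Va)^{-1}$ and $v=E_ta$. Then $|w-\bar w|\le C\|v\|$. Define
$$\Xi_a=wVaa^\top V-\bar w\bar Vaa^\top\bar V=wva^\top V+w\bar Vav^\top+(w-\bar w)\bar Vaa^\top\bar V .$$
Thus $\|\Xi_a\|_F\le C\|v\|$ and $|\operatorname{Tr}(E_t\Xi_a)|\le C\|v\|(\|E_tVa\|+\|E_t\bar Va\|)$. Since $\Sigma\preceq KI/d$, both $\mathbb E\|\Xi_a\|_F^2$ and $\mathbb E|\operatorname{Tr}(E_t\Xi_a)|$ are at most $Cu_t/d$.

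Let $\Omega=\mathbb E_a[\bar waa^\top\mid z(a)=z_{t+1}]-G(\bar V)$. It is centered and independent of $E_t$, and
$$E_{t+1}=E_t-\mathbb E_a[\Xi_a\mid z(a)=z_{t+1}]-\bar V\Omega\bar V .$$
Expand the square, and use (4) and $\|X+Y\|_F^2\ge\frac12\|Y\|_F^2-\|X\|_F^2$. This gives $u_{t+1}\ge(1-C/d)u_t+c\,\mathbb E\|\Omega\|_F^2$. Testing against $z_{t+1}z_{t+1}^\top$ shows that
$$\mathbb E\|\Omega\|_F^2\ge\big(\mathbb E\,\bar w\langle a,z(a)\rangle^2\big)^2-\|G(\bar V)\|_F^2\ge c\rho(m)^2-C/d .$$
Hence $u_t\ge c\,t\,(\rho(m)^2-C/d)$ for $t\le n$.

**Fluctuation lowers the loss.** Let $\Delta_t=\bar V_t-\mathbb EV_t$, $g=g_a(V)$ and $\bar g=g_a(\bar V)$. Applying (3) with gain $\bar g$ to both $V$ and $\bar V$ gives
$$\Delta_{t+1}=\mathbb E\big[(I-\bar ga^\top)\Delta_t(I-\bar ga^\top)^\top\big]+\mathbb E\big[w^{-1}(g-\bar g)(g-\bar g)^\top\big].$$
In particular $\Delta_t\succeq0$. We have $Va=\sigma^2g/(1-a^\top g)$, with $1-a^\top g\ge\sigma^2/(1+\sigma^2)$ and $\|g\|\le\sigma^{-2}$. The same holds for $\bar V,\bar g$. Therefore $\|g-\bar g\|\ge c\|v\|$. Moreover $\mathbb E\|v\|^2\ge u_t/(Kd)$ and $\|\mathbb E\,\bar ga^\top\|\le C/d$, so
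$$\operatorname{Tr}\Delta_{t+1}\ge(1-C/d)\operatorname{Tr}\Delta_t+cu_t/d .$$
Summing gives $\operatorname{Tr}\Delta_n\ge cd(\rho(m)^2-C/d)$. By Lemma 3.1, the gain over tuned SGD is $\operatorname{Tr}(\Sigma\Delta_n)\ge c\rho(m)^2-C/d$.

**Finite precision.** Round the entries of each iterate to multiples of $d^{-3}$. This does not affect $V_t$. For every vector $e$, Cauchy–Schwarz gives $\mathbb E_a\|(I-g_a(V)a^\top)e\|^2\le(1+C/d)\|e\|^2$. The rounded and exact iterates therefore differ by $O(d^{-3/2})$ in $L^2$.

Output $0$ if some iterate has norm above $d^3$. Since $\mathbb E\|x_t\|^2\le Cd$, this has probability $O(d^{-4})$. The two changes increase the loss by $O(1/d)$. The iterate now takes $Cd\log d$ bits, and the codewords take $n\lceil m\rceil$ bits. ∎

### B.3 Proof of Theorem 4.4

Here constants may also depend on $\ell$. We have $\|a\|=1$ and $\Sigma=I/d$, so (2) applies.

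For independent $u,u'$, put $v_i=u_iu_i'$ and $X=T^{-1/2}\sum_iv_i$. Then $d\langle a,a'\rangle$ is the $\ell$-th elementary symmetric polynomial of $v$. The first power sum of $v$ is $\sqrt TX$, and the $j$-th is at most $T\le T^{j/2}$ in absolute value for $j\ge2$. Newton's identities and $X^2\le T$ give
$$q\le C\big((1+X^2)/T\big)^\ell\le C(1+X^2)/T .$$
Since $X$ is subgaussian, $\mathbb E[q^2e^{\lambda q}]\le C/d^2$ for $\lambda\le cT$. Lemma B.4 with $\lambda=\sqrt{sT/d}$, together with $T\le d$, yields
$$\Psi(s)\le C\sqrt{s/(dT)}\qquad\text{for }s\le c\,dT .$$

Fix a small $\delta_0$ and choose a multiple $b$ of $B$ with $\delta=b/d\in[\delta_0,2\delta_0]$. Then $S+3d/\delta^2=o(dT)$, so Lemma B.2 applies for large $T$. Letting $\delta_0\to0$ proves part 1.

Part 2 follows from part 1 and Theorem 4.2 with $m=0$. For part 3, the codebook of all feature vectors gives $\rho(T)=1$. Apply Theorem 4.2 and use $\log d\le T$. ∎

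## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 3.1

A step with gain $g$ gives $x_t-\theta=(I-ga_t^\top)(x_{t-1}-\theta)+\sigma\zeta_tg$. Condition on $z_1,\dots,z_{t-1}$ and $a_t$. By induction and (3), the second moment for Algorithm 1 is $\Phi_{a_t}(V_{t-1})$. Averaging over $a_t$ given $z_t$ proves the first claim.

For the second claim, the left side of (3) is monotone in $V$ and dominates $\Phi_a(V)$. By induction, any fixed gain functions give a second moment at least $\bar V_t$. ∎

### C.2 Proof of Lemma B.1

By (4), $\|\Gamma-bG(V')\|\le C\delta^2$ and $\|\Gamma\|\le C\delta$. Choose $c_0\le1$ so that $k\|\Gamma\|\le1/2$. Then $P_i$ and $P_{i-1}-\Gamma$ both dominate $I/2$. Write $R_i=P_i^{-1}$. We record two estimates. First,
$$\mathbb E\|A^\top A\|_F^2\le b+b^2\operatorname{Tr}\Sigma^2\le C\delta d.\tag{5}$$
Second, let $(a_j)_{j\in J}$ be at most $d$ i.i.d. features, let $0\le w\le C$ be a fixed function, and let $H$ be a random symmetric matrix with $I((a_j)_{j\in J};H)\le s$. Pad the sample with independent features. The definition of $\Psi$ and Cauchy–Schwarz give
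$$\Big|\mathbb E\sum_{j\in J}w(a_j)a_j^\top Ha_j-|J|\,\mathbb E\operatorname{Tr}\big(H\,\mathbb E[w(a)aa^\top]\big)\Big|\le C\delta^2\sqrt{d\,\mathbb E\|H\|_F^2}.\tag{6}$$

Call a random symmetric matrix $N$, defined on any extension of the probability space, *admissible* if $\|N\|\le1$ and $I(N;A_1,\dots,A_k\mid U)\le2d/\delta^2$. For such $N$, the chain rule and conditional independence give
$$I(A_i;U,A_1,\dots,A_{i-1},N)\le s.\tag{7}$$
Define
$$\omega_i=\sup_{N\text{ admissible}}\frac1d\,\mathbb E\operatorname{Tr}\big(N(R_i-V')\big).$$
Then $\omega_0=0$, and we will show that $\omega_i\le C\sqrt\delta$. Fix $i\ge1$, let $a_1,\dots,a_b$ be the rows of $A_i$, and put $R=(P_{i-1}-\Gamma)^{-1}$. Note that $\|R\|\le2$ and $\|R-R_{i-1}\|\le C\delta$.

**Step 1: the diagonal of $A_iRA_i^\top$.** Draw $L=\lceil\delta^{-3}\rceil$ further conditionally i.i.d. copies $A_1',\dots,A_L'$ given $U$. Summing over all their rows $a'$, set
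$$N_0=\frac1{L\delta}\sum_{a'}\operatorname{sign}\big(a'^\top(R_{i-1}-V')a'\big)\,a'a'^\top,$$
with signs in $\{\pm1\}$. Each pair $(A_l',R_{i-1})$ has the law of $(A_i,R_{i-1})$, so
$$\mathbb E\operatorname{Tr}\big(N_0(R_{i-1}-V')\big)=\frac1\delta\,\mathbb E\sum_j|a_j^\top(R_{i-1}-V')a_j| .$$

Write $\frac1{L\delta}\sum_lA_l'^\top A_l'=d\Sigma+F$. Separating the conditional mean given $U$ from the conditional variance, and using (5),
$$\mathbb E\|F\|_F^2\le\delta^{-2}\big(\delta^4d+C\delta d/L\big)\le C\delta^2d .$$
Let $N_1$ be $N_0$ with its eigenvalues clipped to $[-K,K]$. Since $\pm N_0\preceq KI+F$, Weyl's inequality gives $\|N_0-N_1\|_F^2\le2\|F\|_F^2$.

Given $U$, the new copies are independent of $A_1,\dots,A_k$. The signs have entropy at most $Lb\le2d/\delta^2$. Hence $N_1/K$ is admissible. Using $\|R_{i-1}-V'\|_F\le2\sqrt d$, and then replacing $R_{i-1}$ by $R$, we obtain
$$\mathbb E\sum_j|a_j^\top(R-V')a_j|\le C\delta d\,(\omega_{i-1}+\delta).\tag{8}$$

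**Step 2: the off-diagonal part.** Let $O$ be $A_iRA_i^\top$ with its diagonal set to zero. For a fixed $J\subseteq[b]$, put $H=R\big(\sum_{l\notin J}a_la_l^\top\big)R$. The rows inside and outside $J$ are independent, so (7) gives $I((a_j)_{j\in J};H)\le s$. By (5) and (6),
$$\mathbb E\sum_{j\in J,\ l\notin J}(a_j^\top Ra_l)^2\le b\cdot\frac Kd\cdot4b+C\delta^2d\le C\delta^2d .$$
Averaging over a uniformly random $J$ yields
$$\mathbb E\|O\|_F^2\le C\delta^2d.\tag{9}$$

**Step 3: the recursion for $\omega_i$.** Let $N$ be admissible and put $H=RNR$, so $\|H\|\le4$. From $R-R_{i-1}=R\Gamma R_{i-1}$ we get
$$\operatorname{Tr}\big(N(R-R_{i-1})\big)=b\operatorname{Tr}\big(HG(V')\big)+O(\delta^2d).$$
The Woodbury identity gives
$$\operatorname{Tr}\big(N(R-R_i)\big)=\operatorname{Tr}\big((\sigma^2I+A_iRA_i^\top)^{-1}A_iHA_i^\top\big).$$
We simplify the right side in three stages.

- Deleting $O$ inside the inverse changes it by at most $C\|O\|_F\|A_i^\top A_i\|_F$. By (5) and (9), this has expectation $O(\delta^{3/2}d)$.
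- Replacing each remaining entry $a_j^\top Ra_j$ by $a_j^\top V'a_j$ costs $C\delta d(\omega_{i-1}+\delta)$ in expectation, by (8).
- What remains is $\sum_ja_j^\top Ha_j/(\sigma^2+a_j^\top V'a_j)$. By (6) and (7), its expectation is $b\,\mathbb E\operatorname{Tr}(HG(V'))+O(\delta^2d)$.

The leading terms cancel in $\mathbb E\operatorname{Tr}(N(R_i-R_{i-1}))$. Thus $\omega_i\le(1+C\delta)\omega_{i-1}+C\delta^{3/2}$. Since $k\le1/\delta$, we conclude that $\omega_i\le C\sqrt\delta$.

**Step 4: the determinants.** We have
$$\log\det P_i-\log\det P_{i-1}=-\operatorname{Tr}(R_{i-1}\Gamma)+O(\delta^2d)+\log\det(I+\sigma^{-2}A_iRA_i^\top).$$
Deterministic symmetric matrices of norm at most one are admissible. Hence $\mathbb E\operatorname{Tr}(R_{i-1}\Gamma)=\operatorname{Tr}(V'\Gamma)+O(\delta^{3/2}d)$.

On positive semidefinite matrices, $X\mapsto\log\det(I+\sigma^{-2}X)$ is $\sigma^{-2}$-Lipschitz in nuclear norm. By (8), (9) and $\|O\|_*\le\sqrt b\|O\|_F$, we may replace $A_iRA_i^\top$ by $\operatorname{diag}(a_j^\top V'a_j)$ at expected cost $O(\delta^{3/2}d)$. The lemma follows with
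$$\psi=b\,\mathbb E\log(1+\sigma^{-2}a^\top V'a)-\operatorname{Tr}(V'\Gamma).\qquad∎$$

### C.3 Proof of Lemma B.2

Split the stream into blocks of $b$ samples, padding the last with samples that the optimizer ignores. At each block boundary $t$ we construct a vector $\mu$, starting from $\mu=0$. Let $\mathcal G$ consist of the seed and all states and vectors $\mu$ at the boundaries so far. Define
$$D=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\theta\mid\mathcal G)\,\big\|\,N(\mu,\bar V_t)\big).$$
Initially $D=0$. We show that if $D\le d$, then its next value satisfies
$$D'\le(1+C\delta)D+C\delta^{3/2}d.\tag{10}$$

**The next center.** Let $(A,y)$ be the next block and $M'$ the state after it. Under the prior $N(\mu,\bar V_t)$, the posterior would be $N(\hat\mu,P^{-1})$, where
$$P=\bar V_t^{-1}+\sigma^{-2}A^\top A,\qquad\hat\mu=P^{-1}(\bar V_t^{-1}\mu+\sigma^{-2}A^\top y).$$
The true model and this Gaussian model have the same law of $(A,y)$ given $\theta$. The chain rule therefore gives
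$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\theta\mid\mathcal G,A,y)\,\big\|\,N(\hat\mu,P^{-1})\big)\le D .$$
By (F2), $\mathbb E\|\theta-\hat\mu\|^2\le2d+4D\le6d$.

Set $\mu'=\hat\mu+\delta\zeta'$ with an independent $\zeta'\sim N(0,I)$. Let $\mathcal G'=(\mathcal G,M',\mu')$ and $e=\theta-\mu'$. Moving the center from $\hat\mu$ to $\mu'$ adds $\frac12\delta^2\,\mathbb E\operatorname{Tr}P\le C\delta^2d$ to the expected divergence. By convexity of relative entropy,
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(e\mid\mathcal G',A)\,\big\|\,N(0,P^{-1})\big)\le\tilde D:=D+C\delta^2d.\tag{11}$$

**Replicating the block.** Put $U=(\mathcal G',\theta)$. The matrix $A$ is independent of $(\mathcal G,\theta)$. The capacity bound for the Gaussian channel gives
$$I(A;U)\le S+I(A;\mu'\mid\mathcal G,\theta)\le S+\tfrac d2\log(1+6/\delta^2)\le S+d/\delta^2 .$$
So Lemma B.1 applies with $s=S+3d/\delta^2$. Take $k$, $A_i$ and $P_i$ from that lemma. Then $P_0=\bar V_{t+b}^{-1}$, and $(e,P_1)$ has the law of $(e,P)$.

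The copies are conditionally independent given $(\mathcal G',e)$. By (F1), $I(e;A_1,\dots,A_k\mid\mathcal G')\le kI(e;A\mid\mathcal G')$. Equivalently,
$$(k-1)h(e\mid\mathcal G')\ge k\,h(e\mid\mathcal G',A)-h(e\mid\mathcal G',A_1,\dots,A_k).\tag{12}$$
These entropies are finite by (11), the finite second moment of $e$, and the information bound just stated.

Define the Gaussian cross-entropies
$$\chi_i=\tfrac12\mathbb E\big[d\log2\pi-\log\det P_i+e^\top P_ie\big].$$
We have $D'=\chi_0-h(e\mid\mathcal G')$. By (11), $h(e\mid\mathcal G',A)\ge\chi_1-\tilde D$. By Gibbs' inequality, $h(e\mid\mathcal G',A_1,\dots,A_k)\le\chi_k$. Substituting into (12),
$$(k-1)D'\le k\tilde D+(\chi_k-\chi_0)-k(\chi_1-\chi_0).$$
Every pair $(e,A_i)$ has the same law, so the quadratic terms on the right cancel exactly. By Lemma B.1, the log-determinant terms total at most $Ck\delta^{3/2}d$. Since $k/(k-1)\le1+C\delta$, this proves (10).

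**The loss.** There are at most $(\alpha+1)/\delta$ blocks. By (10) and induction, $D\le C\sqrt\delta\,d\le d$ at every boundary.

At the last boundary $t\in[n,n+b]$, the output $x$ is a function of $\mathcal G$. By (F2), there is $\tilde\theta$ with conditional law $N(\mu,\bar V_t)$ given $\mathcal G$ and $\mathbb E\|\theta-\tilde\theta\|^2\le2D$. The loss of $x$ against $\tilde\theta$ is at least $\operatorname{Tr}(\Sigma\bar V_t)$. Hence
$$\sqrt{\mathcal L}\ge\sqrt{\operatorname{Tr}(\Sigma\bar V_t)}-\sqrt{2KD/d}.$$
By (4), $\mathcal L_{\rm SGD}-C\delta\le\operatorname{Tr}(\Sigma\bar V_t)\le1$. The lemma follows. ∎

### C.4 Proof of Lemma B.3

**Step 1: a bounded matrix that detects the samples.** Choose $w$ and $Z$ with $I(a_1,\dots,a_d;Z)\le s$ such that $\Delta=\mathbb E[Y_w\mid Z]$ has $\mathbb E\|\Delta\|_F^2>\eta d$.

The summands $Y_j$ of $Y_w$ are independent and centered, with $\|Y_j\|\le1$ and $\mathbb EY_j^2\preceq\Sigma$. Using Jensen's inequality and $\operatorname{Tr}(Y_jY_lY_jY_l)\le\operatorname{Tr}(Y_j^2Y_l^2)$,
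$$\mathbb E\operatorname{Tr}\Delta^4\le\mathbb E\operatorname{Tr}Y_w^4\le(1+3K)d .$$
Hölder's inequality gives $\mathbb E\|\Delta\|_F^2\le(\mathbb E\|\Delta\|_*)^{2/3}(\mathbb E\operatorname{Tr}\Delta^4)^{1/3}$. Hence $\mathbb E\|\Delta\|_*\ge8\tau d$, where $\tau=\eta^{3/2}/(8\sqrt{1+3K})$.

Let $N$ be the matrix sign of $\Delta$, and put $H_j(a)=\mathbb E[N\mid a_j=a]-\mathbb EN$. Then
$$8\tau d\le\mathbb E\operatorname{Tr}(NY_w)=\sum_j\mathbb E\big[w(a_j)\,a_j^\top H_j(a_j)a_j\big].$$
Since the $a_j$ are independent, Bessel's inequality gives $\sum_j\mathbb E\|H_j(a_j)\|_F^2\le\mathbb E\|N\|_F^2\le d$. Draw $j$ uniformly from $[d]$ and, independently, $a\sim\mathcal D$. The matrix $H=H_j(a)$ satisfies
$$\mathbb E(a^\top Ha)_+\ge8\tau,\qquad\mathbb E\|H\|_F^2\le1,\qquad\|H\|\le2 .$$

**Step 2: partial reconstruction.** Given $(j,a)$, draw $N_1,\dots,N_L$ independently from the law of $N$ given $a_j=a$, where $L=\lceil32\tau^{-2}\log(2d/\tau)\rceil$. Set $\hat H=\frac1L\sum_lN_l-\mathbb EN$. The two parts of (F1) give
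$$I(a;\hat H)\le\frac Ld\sum_jI(a_j;N)\le\frac{Ls}d .$$
By (F3), the event $\mathcal E=\{\|\hat H-H\|\le\tau\}$ has probability at least $1-\tau$.

Let $Q$ be the positive part of $\hat H-2\tau I$. On $\mathcal E$ we have $(a^\top Ha-3\tau)_+\le a^\top Qa\le2$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\,a^\top Qa]\ge8\tau-3\tau-2\tau=3\tau$. Also on $\mathcal E$, Weyl's inequality gives
$$\operatorname{Tr}Q\le\sum_i(\lambda_i(H)-\tau)_+\le\|H\|_F^2/(4\tau).$$

Draw $\hat z$ from an orthonormal eigenbasis of $Q$, with probabilities proportional to the eigenvalues. If $Q=0$, take a fixed unit vector. Then $I(a;\hat z)\le Ls/d$. By Cauchy–Schwarz,
$$\mathbb E\langle a,\hat z\rangle^2\ge\frac{(\mathbb E[\mathbf 1_{\mathcal E}\,a^\top Qa])^2}{\mathbb E[\mathbf 1_{\mathcal E}\,a^\top Qa\operatorname{Tr}Q]}\ge18\tau^3 .$$

**Step 3: a codebook.** Let $\nu$ be the law of $\hat z$, and let $\varphi(a,\cdot)$ be the density of $\operatorname{law}(\hat z\mid a)$ with respect to $\nu$. We have $\mathbb E(\log\varphi(a,\hat z))_+\le I(a;\hat z)+1$. With $\lambda=(Ls/d+1)/\tau^3$, Markov's inequality gives $\mathbb P(\varphi(a,\hat z)>e^\lambda)\le\tau^3$.

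Draw $\lceil e^\lambda\rceil$ codewords independently from $\nu$. Given $a$, accept each codeword $z$ independently with probability $e^{-\lambda}\varphi(a,z)\mathbf 1\{\varphi(a,z)\le e^\lambda\}$. Put $\pi(a)=\mathbb P(\varphi(a,\hat z)\le e^\lambda\mid a)$.

Some codeword is accepted with probability at least $1-e^{-\pi(a)}\ge\pi(a)/2$. The first accepted codeword has the law of $\hat z$ given $a$ and $\{\varphi(a,\hat z)\le e^\lambda\}$. Therefore
$$\mathbb E\max_z\langle a,z\rangle^2\ge\tfrac12(18\tau^3-\tau^3)\ge c\eta^5 .$$
Some realization of the codebook does at least as well. Its rate is at most
$$C\tau^{-5}(1+s/d)\log(2d/\tau)\le C\eta^{-8}(1+s/d)\log d.\qquad∎$$

### C.5 Proof of Lemma B.4

Fix $w$ and $Z$ as in the definition of $\Psi(s)$. Let $(a_l')_{l\le d}$ be a conditionally independent copy of $(a_j)_{j\le d}$ given $Z$. Each sequence is i.i.d. on its own. Applying (F1) twice, followed by data processing, gives $\sum_{j,l}I(a_j;a_l')\le s$.

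Put $F(a,a')=w(a)w(a')\langle a,a'\rangle^2$, and let $\bar F$ be its mean for independent arguments. Then
$$\mathbb E\|\mathbb E[Y_w\mid Z]\|_F^2=\sum_{j,l}\big(\mathbb EF(a_j,a_l')-\bar F\big).$$
Since $0\le F\le q$, independent arguments satisfy $\log\mathbb Ee^{\lambda F}\le\lambda\bar F+\lambda^2\mathbb E[q^2e^{\lambda q}]$. The Donsker–Varadhan inequality therefore gives
$$\mathbb EF(a_j,a_l')-\bar F\le\frac{I(a_j;a_l')}\lambda+\lambda\,\mathbb E[q^2e^{\lambda q}].$$
Sum over $j,l$ and divide by $d$. ∎
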